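# Single-Step EDMD Diverges on Non-Invariant Domains: An Exact Error-Compounding Law for Koopman Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman-based model predictive control (MPC) obtains a convex quadratic program from a lifted linear model, usually identified by single-step extended dynamic mode decomposition (EDMD) on a box of sampled states. Enlarging the dictionary is expected to improve this model. This paper proves, under mild nondegeneracy conditions, that the model instead diverges whenever the dynamics can leave the sampled region. For polynomials of degree $d$, and for all sample sizes from a fixed power of $d$ up to $e^{o(d)}$, the learned matrix has spectral radius $e^{\Lambda d+o(d)}$. The $t$-step prediction error is $e^{(t-1)\Lambda d+o(d)}$ for $t\ge2$. The constant $\Lambda>0$ is an explicit measure of how far one step can leave the region. The law holds with noiseless data and at every initial state, including equilibria. It follows from a non-asymptotic lower bound for arbitrary dictionaries, which shows that the instability grows with the approximation power of the dictionary. Multi-step EDMD converges under the same conditions, so the data requirements of the two methods are exponentially separated.

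## 1. Introduction

Real-time MPC depends on prediction models that lead to convex quadratic programs (QPs). For nonlinear plants, Koopman lifting [2,3] supplies such a model in the form

$$\hat z_{t+1}=\hat A\hat z_t+\hat Bu_t,\qquad \hat x_t=C\hat z_t,\qquad \hat z_0=\Psi(x_0),\tag{1}$$

where $\Psi$ is a dictionary of observables. The standard identification procedure samples states from a region $\Omega$, applies random inputs, and fits $(\hat A,\hat B)$ by least squares over one step. The controller then uses the condensed predictor

$$(\hat x_1,\dots,\hat x_H)=\mathbf E\,\Psi(x_0)+\mathbf F\,(u_0,\dots,u_{H-1}).\tag{2}$$

Tan, Zhou, Braatz, Drgoňa and Wu [1] proposed fitting $(\mathbf E,\mathbf F)$ directly, on the grounds that the powers of $\hat A$ amplify identification error. Their Duffing example, with polynomials of degree 14, produced a matrix of spectral radius $3.70$.

Their analysis does not account for this observation. It compares two upper bounds, and the single-step bound assumes a stationary sampling distribution. Under that assumption $\|\hat A\|\le1+o(1)$ once the data are sufficient (Proposition 1 below). This paper determines when severe compounding does occur, how large it is, and how much data is needed to remove it.

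### 1.1 Related work

Korda and Mezić [4] proved that finite-horizon EDMD predictions converge when the sample size and then the dictionary size tend to infinity. They require the Koopman operator to be bounded on $L^2$ of the sampling measure, which entails an invariant region. Finite-data upper bounds appear in [5,6] and are surveyed in [7].

An affine dependence on the lifted input is known to be restrictive [8]. Heeg and Worthmann [9] found that the resulting one-step error increases with the polynomial degree. Somalwar et al. [10] compared single-step and multi-step predictors for linear systems of fixed dimension. Böger et al. [11] expressed the difference between rollouts with and without re-lifting through closure residuals. Pathological EDMD models have been exhibited for dictionaries larger than the data set [12] and for specially constructed dictionaries [13]. We are not aware of an earlier divergence theorem for standard dictionaries and general systems in the oversampled regime.

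The growth of polynomials away from a compact set is classical and is described by Siciak's extremal function [14]. Its effect on extrapolation is studied in [15], and a conflict between accuracy and stability in approximation is established in [16]. Such results suggest that $\hat A$ has a large norm. They do not control its eigenvalues or powers, because $\hat A$ is far from normal. Indeed, the infinite-data matrix can be harmless (Section 5.2). The main task here is to rule out cancellation in the finite-sample matrix.

### 1.2 Contributions

Theorem 1 bounds the spectral radius and the rollout error from below for an arbitrary dictionary. Corollary 1 deduces that a dictionary resolving one fixed smooth function to accuracy $\tau$ gives a spectral radius of at least $1/\tau$, up to a polynomial factor in the sample size. Theorem 2 identifies the exact exponential rate for polynomial dictionaries, and Corollary 2 shows that the feasible set of the MPC problem collapses. Theorem 3 separates the learning rates of single-step and multi-step EDMD. Table 1 places these results in context.

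**Table 1. Comparison with related analyses of recursive prediction.**

| Reference | Setting | Conclusion |
|---|---|---|
| [4] | Bounded Koopman operator, infinite data first | Convergence |
| [1] | Stationary sampling | Upper bound involving powers of $\hat A$ |
| [10] | Linear systems, fixed dimension | Asymptotic bias and variance |
| This paper | Non-invariant region, growing dictionary | Divergence, with matching exponential bounds |

### 1.3 Notations

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\rho(\cdot)$ the spectral radius. The transpose $^\top$ never includes complex conjugation. We write $a\lesssim b$ if $a\le Kb$ for a constant $K$ independent of the dictionary, the sample size and the ridge parameter. The symbols $O_P$ and $o_P$ denote orders in probability.

## 2. Problem Formulation and Preliminaries

Consider the system $x_{t+1}=f(x_t,u_t)$ with $f:\mathbb R^{n_x}\times\mathcal U\to\mathbb R^{n_x}$ continuous. States are sampled from a probability measure $\mu_x$ with compact support $\Omega$. Inputs are sampled independently from a measure $\mu_u$ with compact support $\mathcal U\subset\mathbb R^{n_u}$. The region $\Omega$ is *forward invariant* if $f(\Omega,\mathcal U)\subseteq\Omega$.

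### 2.1 Single-step Extended Dynamic Mode Decomposition

A *dictionary* $\Psi$ consists of $N$ continuous functions on $\mathbb R^{n_x}$ that are orthonormal in $L^2(\mu_x)$. Its span is required to contain the constants and the state coordinates. Thus $x=C\Psi(x)$ and $\|\Psi(x)\|\ge1$. As in least-squares theory [17], set

$$\kappa:=\max_{x\in\Omega}\|\Psi(x)\|^2\ge N.$$

The data are $M$ independent pairs $(x^{(j)},u^{(j)})\sim\mu_x\otimes\mu_u$ and their exact successors $y^{(j)}=f(x^{(j)},u^{(j)})$. With $\chi_j=(\Psi(x^{(j)}),u^{(j)})$ and a ridge parameter $\beta\in[0,1]$, the estimator is

$$\hat\Theta=[\hat A\ \ \hat B]=\Big(\frac1M\sum_{j}\Psi(y^{(j)})\chi_j^\top\Big)(\hat\Sigma+\beta I)^{-1},\qquad \hat\Sigma=\frac1M\sum_j\chi_j\chi_j^\top.\tag{3}$$

A pseudoinverse is used in the singular case. For $\beta=0$ and invertible $\hat\Sigma$, the spectrum and the predictions depend only on the span of $\Psi$.

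### 2.2 Condensed Koopman-MPC formulation

Fix a horizon $H\ge2$ and write $U=(u_0,\dots,u_{H-1})$. Koopman-MPC minimizes a convex quadratic cost subject to (2) and the finite bounds

$$x_{\min}\le\hat x_t\le x_{\max},\qquad u_{\min}\le u_{t-1}\le u_{\max},\qquad t=1,\dots,H.\tag{4}$$

Following [1], a predictor is assessed by

$$\mathbf{Err}^{ms}(\mathbf E,\mathbf F)=\mathbb E\,\|(x_1,\dots,x_H)-\mathbf E\Psi(x_0)-\mathbf FU\|^2,\qquad (x_0,U)\sim\mu_x\otimes\mu_u^{\otimes H}.$$

Condensing (1) gives the matrices $(\mathbf E^{ss},\mathbf F^{ss})$. Multi-step EDMD gives $(\hat{\mathbf E},\hat{\mathbf F})$ by minimizing the empirical error on $M$ independent trajectories, with $\mathbf F$ block lower triangular.

## 3. Theoretical Analysis

### 3.1 Analysis framework and assumptions

Write $u=(v,w)$, where $v$ is one scalar input channel and $w$ collects the others, if any.

**Assumption 1.** The input has mean zero and identity covariance, and $v$ is independent of $w$.

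Then $\mathbb E\chi_j\chi_j^\top=I$ and $\mathbb E\|\hat\Sigma-I\|_F^2\le\mathbb E\|\chi_j\|^4/M\lesssim N\kappa/M$. Consequently

$$\mathcal E:=\{\|\hat\Sigma-I\|\le\tfrac12\}\quad\text{satisfies}\quad\mathbb P(\mathcal E^c)\lesssim N\kappa/M.\tag{5}$$

A *probe* is a tuple $z=(x,w,v,v')$ with $x\in\Omega$ and $(v,w),(v',w)\in\mathcal U$. A random probe has independent entries drawn from the sampling distributions. The two successors of a probe are $y(z)=f(x,(v,w))$ and $y'(z)=f(x,(v',w))$. The probe is *proper* if $\delta(z):=v-v'\ne0$. The *input gain* of an observable $p$ at a proper probe is

$$Dp(z)=\frac{p(y(z))-p(y'(z))}{\delta(z)}.$$

We put $Dp(z)=0$ for the other probes. Model (1) represents $D\Psi$ by a constant vector.

A measurable set of probes is *admissible* if it has positive probability and $|\delta|$ is bounded away from zero on it. Every sufficiently small neighborhood of a proper probe is admissible. For admissible sets $Z_1,Z_2$, define

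$$\sigma:=\inf_{z\in Z_1,\ \tilde z\in Z_2}\|D\Psi(z)-D\Psi(\tilde z)\|.\tag{6}$$

**Assumption 2.** The following conditions hold:

- For a dense set of $(x,(v,w))\in\Omega\times\mathcal U$, some probe $(x,w,v,v')$ has two distinct successors.
- Some proper probe has both successors in $\Omega$.

**Assumption 3.** The state gain $D\,\mathrm{id}$ is not constant on proper probes. Equivalently, $f$ does not have the form $f_0(x,w)+bv$ on $\Omega\times\mathcal U$ with a constant vector $b$.

Assumption 2 says that the input has an effect and that not every experiment leaves $\Omega$. Assumption 3 is needed only for statements about predictions. Some condition of this kind is necessary, since unregularized EDMD predicts linear systems exactly.

### 3.2 Single-step EDMD with arbitrary dictionaries

The proof of the lower bound uses three lemmas. The first is a standard exchangeability argument for leverage scores; compare [18].

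**Lemma 1 (Spanning).** *Let $\xi_0,\dots,\xi_L$ be i.i.d. in $\mathbb R^k$. With probability at least $1-2k/(L+1)$, one has $\xi_0=\sum_{j=1}^L\alpha_j\xi_j$ for some $\|\alpha\|\le1$.*

*Proof.* See Appendix A. ∎

The second lemma is the algebraic core. It concerns the cubic matrix polynomial

$$\mathcal A(Y,\mathbf c)=Y\big(\mathbf c\mathbf c^\top-(\mathbf c^\top\mathbf c)I\big),\tag{7}$$

which has rank at most one on the complex cone $\mathbf c^\top\mathbf c=0$. Powers of a rank-one matrix involve no cancellation.

**Lemma 2 (Rank-one specialization).** *Let $n\ge5$, let $J$ be finite, and let $a_j,d_j\in\mathbb R^n$, $j\in J$, satisfy*

$$\Gamma^{-1}\le\|a_j\|\le R,\qquad\frac1{|J|}\sum_{j\in J}a_ja_j^\top\succeq\Gamma^{-2}I.$$

*For $h\in\mathbb C^J$, put $Y(h)=\sum_jh_jd_ja_j^\top$, $\mathbf c(h)=\sum_jh_ja_j$ and $\mathcal A(h)=\mathcal A(Y(h),\mathbf c(h))$. For any $e,a_0\in\mathbb R^n$, there is an $h$ with $\|h\|_1\le23\Gamma$ such that $\operatorname{rank}\mathcal A(h)\le1$ and*

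$$|\operatorname{tr}\mathcal A(h)|\ge\frac{c_*}{\Gamma R}\max_{j,l}\|d_j-d_l\|,\qquad|e^\top\mathcal A(h)a_0|\ge\frac{c_*\|a_0\|}{\Gamma R}\max_{j,l}|e^\top(d_j-d_l)|,$$

*where $c_*>0$ is universal.*

*Proof.* See Appendix B. ∎

The third is the polynomial Littlewood–Offord inequality of Meka, Nguyen and Vu.

**Lemma 3 ([19, Theorem 1.6]).** *Let $P$ be a real multilinear polynomial of degree $m$ in independent uniform signs. Its rank $r$ is the largest number of degree-$m$ monomials that use pairwise disjoint sets of variables and have coefficients of modulus at least one. If $r\ge2$, then every interval $I$ of length one satisfies*

$$\mathbb P(P\in I)\le B\,m^{4/3}\sqrt{\log r}\;r^{-1/(4m+1)},$$

*where $B$ is universal.*

**Theorem 1 (Single-step EDMD lower bound).** *Suppose Assumption 1 holds. Fix admissible sets $Z_1,Z_2$, an integer $t\ge2$ and $\eta\in(0,1)$. There are $c_0,K>0$ such that the following statements hold for every dictionary with $N\ge5$, every $\beta\in[0,1]$ and every $M\ge KN^2\kappa$.*

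*(a) With probability at least $1-\eta$,*

$$\rho(\hat A)\ge c_0\,\sigma M^{-5}.$$

*(b) Suppose Assumption 3 also holds. For each $x_0\in\Omega$, each $u_0,\dots,u_{t-1}\in\mathbb R^{n_u}$ and each $\bar x\in\mathbb R^{n_x}$, with probability at least $1-\eta$,*

$$\|\hat x_t-\bar x\|\ge c_0\,\sigma^{t-1}M^{-5t}.$$

*Proof.* We may assume $\sigma>0$. Set $m=3$ in case (a) and $m=3t$ in case (b). In case (b), Assumption 3 and continuity provide a coordinate $i$ and admissible sets $Z_3,Z_4$ with

$$|[D\,\mathrm{id}(z)-D\,\mathrm{id}(\tilde z)]_i|\gtrsim1\qquad(z\in Z_3,\ \tilde z\in Z_4).\tag{8}$$

In case (a) these two sets are ignored. Choose $r\ge2$ so that the bound in Lemma 3 is at most $\eta/2$ for every rank at least $r$. The constant $K\ge1$ is chosen last, and no implied constant depends on it.

*Step 1: Polynomial structure.* Let $n=N+n_u-1$ and define

$$\phi_j=(\Psi(x^{(j)}),w^{(j)})\in\mathbb R^n,\qquad G=\beta I+\frac1M\sum_j\phi_j\phi_j^\top.$$

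The event $\mathcal E$ implies

$$\tfrac12I\preceq G\preceq\tfrac52I.\tag{9}$$

When (9) holds, put $a_j=G^{-1/2}\phi_j$ and $\Phi(y)=G^{-1/2}(\Psi(y),0)$. Introduce the statistics

$$Y=\frac1M\sum_j\Phi(y^{(j)})a_j^\top,\qquad\mathbf c=\frac1M\sum_jv^{(j)}a_j,$$

$$\mathbf b=\frac1M\sum_jv^{(j)}\Phi(y^{(j)}),\qquad s=\beta+\frac1M\sum_j(v^{(j)})^2.$$

Split $\hat B=[\hat B_v\ \ \hat B_w]$ and set

$$\mathsf A=G^{-1/2}\begin{bmatrix}\hat A&\hat B_w\\0&0\end{bmatrix}G^{1/2},\qquad\mathsf B=G^{-1/2}\begin{bmatrix}\hat B_v\\0\end{bmatrix}.$$

The normal equations of (3) become $\mathsf A+\mathsf B\mathbf c^\top=Y$ and $\mathsf A\mathbf c+s\mathsf B=\mathbf b$. With $\Delta=s-\mathbf c^\top\mathbf c$, they give

$$\Delta\mathsf B=\mathbf b-Y\mathbf c,\qquad\Delta\mathsf A=\mathcal A(Y,\mathbf c)+sY-\mathbf b\mathbf c^\top.\tag{10}$$

Since $\Delta$ is a Schur complement in $\hat\Sigma+\beta I$, we have $\frac12\le\Delta\le s\lesssim1$ on $\mathcal E$.

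In case (a), consider $\Delta\operatorname{tr}\hat A=\operatorname{tr}(\Delta\mathsf A)$. By (10), it equals a polynomial $P$ of degree three in $(Y,\mathbf c,\mathbf b,s)$, with leading homogeneous part $\operatorname{tr}\mathcal A(Y,\mathbf c)$.

In case (b), write $u_l=(v_l,w_l)$. Put $a_0=G^{-1/2}(\Psi(x_0),w_0)$ and $e=G^{1/2}(C_i^\top,0)$, where $C_i$ is row $i$ of $C$. Then $\|a_0\|\gtrsim1$, $e^\top\Phi(y)=y_i$, and

$$[\hat x_t]_i=e^\top\mathsf A^ta_0+\sum_{l=1}^{t-1}e^\top\mathsf A^{t-l}G^{-1/2}(0,w_l)+\sum_{l=0}^{t-1}e^\top\mathsf A^{t-1-l}\mathsf B\,v_l.$$

Each term of $\Delta^t[\hat x_t-\bar x]_i$ contains exactly $t$ factors from $\{\Delta\mathsf A,\Delta\mathsf B,\Delta\}$, and these have degrees $3,2,2$. Hence this quantity equals a polynomial $P$ of degree $3t$ in the statistics. Its leading part is $e^\top\mathcal A(Y,\mathbf c)^ta_0$.

In both cases, let $T$ be the symmetric $m$-linear form on pairs $(Y,\mathbf c)$ whose diagonal is the leading part of $P$.

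*Step 2: Symmetrization.* Generate the data from independent random probes $z_j$ and independent uniform signs $\varepsilon_j$. The sign selects which of the two input values in $z_j$ is applied. This leaves the distribution of the data unchanged.

Conditionally on the probes, $G$ is fixed and all four statistics are affine in the signs. The coefficient of $\varepsilon_j$ in $(Y,\mathbf c)$ is $\xi_j/(2M)$, where

$$\xi_j=\delta(z_j)\,(d_ja_j^\top,\ a_j),\qquad d_j=D\Phi(z_j).$$

After using $\varepsilon_j^2=1$, $P$ is a multilinear polynomial of degree at most $m$ in the signs. For distinct indices, the coefficient of $\varepsilon_{j_1}\cdots\varepsilon_{j_m}$ is exactly

$$m!\,(2M)^{-m}\,T(\xi_{j_1},\dots,\xi_{j_m}).\tag{11}$$

*Step 3: Reference samples.* Let $\mathcal R=\{1,\dots,\lceil M/2\rceil\}$. From the remaining indices form $mr$ disjoint blocks of a common size $L\gtrsim M$. Call $j\in\mathcal R$ *spanned* if, in every block, $\xi_j$ is a linear combination of that block's vectors with coefficient norm at most one.

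The $\xi_j$ are images, under one common linear map, of the i.i.d. vectors obtained by replacing $G$ with $I$. Lemma 1 applies to those vectors, and linear relations survive the map. Thus a given index fails to be spanned with probability $\lesssim N^2/M\le1/(K\kappa)$. By Markov's inequality, at most $M/(\sqrt K\kappa)$ indices fail, except with probability $O(K^{-1/2})$. These indices contribute $O(M/\sqrt K)$ in norm to $\sum_j\phi_j\phi_j^\top$.

Let $\delta_0>0$ be a lower bound for $|\delta|$ on the sets $Z_k$, and let $\pi_0=\mathbb P(|\delta|\ge\delta_0)>0$. Since $\delta(z_j)$ is independent of $\phi_j$, the matrix

$$\frac1{|\mathcal R|}\sum_{j\in\mathcal R}\mathbf 1_{\{|\delta(z_j)|\ge\delta_0\}}\,\phi_j\phi_j^\top$$

has mean $\pi_0I$ and mean-square Frobenius deviation $\lesssim N\kappa/M\le1/K$. By Chebyshev's inequality, each $Z_k$ also receives at least half its expected number of reference probes, except with probability $O(1/K)$.

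Let $J$ consist of the spanned indices with $|\delta(z_j)|\ge\delta_0$. For large $K$, with probability at least $1-\eta/4$, the probes satisfy (9) and

$$\sum_{j\in J}a_ja_j^\top\gtrsim MI,\qquad\{z_j:j\in J\}\cap Z_k\ne\emptyset\quad\text{for every }k.\tag{12}$$

Increase $K$ so that $\mathbb P(\mathcal E^c)\le\eta/4$ as well.

*Step 4: Disjoint large coefficients.* Fix probes satisfying (9) and (12). Lemma 2 applies with $\Gamma\lesssim1$ and $R\lesssim\sqrt\kappa$, taking $e=a_0=0$ in case (a). By (6) and (8), it gives $\|h\|_1\lesssim1$ and

$$|\operatorname{tr}\mathcal A(h)|\gtrsim\sigma\kappa^{-1/2},\qquad\text{and in case (b)}\quad|e^\top\mathcal A(h)a_0|\gtrsim\kappa^{-1/2}.$$

A matrix of rank at most one satisfies $\mathcal A^t=(\operatorname{tr}\mathcal A)^{t-1}\mathcal A$. Therefore $\xi:=(Y(h),\mathbf c(h))$ obeys

$$|T(\xi,\dots,\xi)|\gtrsim\nu:=\begin{cases}\sigma\kappa^{-1/2}&\text{in case (a)},\\ \sigma^{t-1}\kappa^{-t/2}&\text{in case (b)}.\end{cases}\tag{13}$$

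Now $\xi=\sum_{j\in J}(h_j/\delta(z_j))\,\xi_j$, and every index in $J$ is spanned. In each block, $\xi$ is thus an exact complex linear combination of that block's vectors, with coefficient $\ell^1$ norm $\lesssim\sqrt M$.

Arrange the blocks into $r$ groups of $m$. For each group, expand the $m$ arguments in (13) in its $m$ different blocks. Some resulting value $|T(\xi_{j_1},\dots,\xi_{j_m})|$ is $\gtrsim\nu M^{-m/2}$. By (11), $P$ has $r$ disjoint monomials of degree $m$ whose coefficients are $\gtrsim\nu M^{-3m/2}$ in modulus.

After rescaling, Lemma 3 gives $|P|\gtrsim\nu M^{-3m/2}$ with conditional probability at least $1-\eta/2$. On $\mathcal E$ we have $0<\Delta\lesssim1$. Both claims now follow from $\rho(\hat A)\ge|\operatorname{tr}\hat A|/N$ and $N\sqrt\kappa\le\sqrt M$. ∎

Take $\bar x=x_t$ in part (b) and apply Fubini's theorem and Markov's inequality. With probability at least $1-2\eta$, the bound holds on at least half of the test distribution. Hence, for $2\le t\le H$,

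$$\mathbf{Err}^{ms}(\mathbf E^{ss},\mathbf F^{ss})\ge\tfrac12c_0^2\,\sigma^{2(t-1)}M^{-10t}.\tag{14}$$

To apply Theorem 1, we choose the sets $Z_1,Z_2$ as follows. Let $W\subset\mathbb R^{n_x}\setminus\Omega$ be an open set that meets $f(\Omega,\mathcal U)$. Assumption 2 provides a probe whose first successor $y^*$ lies in $W$ and differs from its second. It also provides a proper probe with both successors in $\Omega$. By continuity, there are a ball $B(y^*,2\varrho)\subset W$ and admissible neighborhoods $Z_1,Z_2$ of these probes such that

$$y(z)\in B(y^*,\varrho),\qquad y'(z),\,y(\tilde z),\,y'(\tilde z)\notin B(y^*,2\varrho)\qquad(z\in Z_1,\ \tilde z\in Z_2).\tag{15}$$

**Corollary 1 (Accuracy forces instability).** *Suppose Assumptions 1 and 2 hold and $\Omega$ is not forward invariant. There are $\varphi\in C_c^\infty(\mathbb R^{n_x})$ and $\tau_0>0$ with the following property. If the span of $\Psi$ approximates $\varphi$ uniformly on $\Omega\cup f(\Omega,\mathcal U)$ within $\tau\in(0,\tau_0]$, then Theorem 1 holds with $\sigma$ replaced by $1/\tau$.*

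*Proof.* Take $W=\mathbb R^{n_x}\setminus\Omega$. Let $\varphi$ equal one on $B(y^*,\varrho)$ and vanish outside $B(y^*,2\varrho)$. An approximant $p=\theta^\top\Psi$ satisfies $\|\theta\|=\|p\|_{L^2(\mu_x)}\le\tau$, because $\varphi=0$ on $\Omega$. By (15),

$$Dp(z)-Dp(\tilde z)=1/\delta(z)+O(\tau).$$

For small $\tau$ this has modulus $\gtrsim1$, and so $\sigma\gtrsim1/\tau$. ∎

Thus, if a family of dictionaries approximates smooth functions faster than every power of $N$, its spectral radii diverge for every polynomial data budget $M\ge KN^2\kappa$. Under Assumption 3, its two-step predictions diverge as well.

### 3.3 Single-step EDMD with polynomial dictionaries

**Assumption 4.** The dictionary spans the polynomials of total degree at most $d$. The region $\Omega$ has nonempty interior, and $\log\kappa=o(d)$ as $d\to\infty$.

Define the extremal function [14] and the *exit exponent* by

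$$V_\Omega(y)=\sup\Big\{\tfrac1k\log|p(y)|:\ k\ge1,\ \deg p\le k,\ \max_\Omega|p|\le1\Big\},\qquad\Lambda=\sup_{\Omega\times\mathcal U}V_\Omega(f(x,u)).$$

For $y\notin\Omega$, the polynomial $R^2-\|x-y\|^2$ with large $R$ shows that $V_\Omega(y)>0$. Hence $\Lambda>0$ exactly when $\Omega$ is not forward invariant.

**Remark 1.** Let $\Omega$ be a convex body on which $\mu_x$ has a density bounded below. Apply Markov's derivative inequality on segments issuing from a maximizer of $|p|$. It gives $|p|\ge\frac12\max_\Omega|p|$ on a copy of $\Omega$ shrunk by the factor $1/(4d^2)$. Therefore $\kappa\lesssim d^{2n_x}$, and Assumption 4 holds.

If also $\Omega=-\Omega$, let $|\cdot|_\Omega$ be the norm with unit ball $\Omega$. Restricting $p$ to the line through $y$ and using the extremal property of Chebyshev polynomials gives $V_\Omega(y)\le\operatorname{arccosh}|y|_\Omega$ outside $\Omega$. Chebyshev polynomials of a supporting functional give equality. For such a region, when it is not invariant,

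$$\Lambda=\operatorname{arccosh}\ \max_{\Omega\times\mathcal U}|f(x,u)|_\Omega.\tag{16}$$

Comparison with an inscribed ball shows that $\Lambda<\infty$ whenever $\Omega$ has nonempty interior.

**Theorem 2 (Exact error-compounding law).** *Suppose Assumptions 1, 2 and 4 hold and $\Omega$ is not forward invariant. Let $d\to\infty$ with*

$$N^2\kappa=o(M),\qquad\log M=o(d),$$

*and with any deterministic ridge parameters in $[0,1]$. Then, in probability,*

$$\frac1d\log\rho(\hat A)\longrightarrow\Lambda.\tag{17}$$

*If Assumption 3 also holds, then for every $x_0\in\Omega$, $U\in\mathcal U^H$ and $2\le t\le H$, in probability,*

$$\frac1d\log\|\hat x_t-x_t\|\longrightarrow(t-1)\Lambda,\qquad\frac1d\log\mathbf{Err}^{ms}(\mathbf E^{ss},\mathbf F^{ss})\longrightarrow2(H-1)\Lambda.\tag{18}$$

*Proof.* For the upper bounds, a polynomial $\theta^\top\Psi$ with $\|\theta\|=1$ is bounded by $\sqrt\kappa$ on $\Omega$. The definition of $\Lambda$ therefore gives

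$$S:=\max_{\Omega\times\mathcal U}\|\Psi(f(x,u))\|\le\sqrt\kappa\,e^{\Lambda d}.\tag{19}$$

On $\mathcal E$, the Cauchy–Schwarz inequality applied to (3) yields $\|\hat\Theta\|\le3S$ and $\|C\hat\Theta\|\le3\max_j\|y^{(j)}\|\lesssim1$. Since $\hat x_t=C\hat\Theta(\hat z_{t-1},u_{t-1})$, it follows that

$$\rho(\hat A)\le3\sqrt\kappa\,e^{\Lambda d},\qquad\|\hat x_t\|\lesssim\kappa^{t/2}e^{(t-1)\Lambda d},$$

uniformly in $(x_0,U)$. The true states over a fixed horizon are bounded. This proves all three upper bounds.

For the lower bounds, fix $0<\lambda<\Lambda$. There are $k\ge1$ and a polynomial $p_0$ of degree at most $k$, bounded by one on $\Omega$, such that $W=\{|p_0|>e^{\lambda k}\}$ meets $f(\Omega,\mathcal U)$. Choose $Z_1,Z_2$ as in (15). These sets do not depend on $d$.

Given $z\in Z_1$ and $\tilde z\in Z_2$, let $y=y(z)$ and let $y_1,y_2,y_3$ be the other three successors. Put

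$$p(x)=p_0(x)^{\lfloor(d-3)/k\rfloor}\prod_{l=1}^3\frac{(x-y_l)^\top(y-y_l)}{\|y-y_l\|^2}.$$

Then $\deg p\le d$, and $\max_\Omega|p|\lesssim1$ because $\|y-y_l\|\ge\varrho$. Moreover $p(y_l)=0$ and $|p(y)|\gtrsim e^{\lambda d}$. Thus $|Dp(z)-Dp(\tilde z)|=|p(y)/\delta(z)|\gtrsim e^{\lambda d}$. The coefficient vector of $p$ in the basis $\Psi$ has norm $\lesssim1$, so

$$\sigma\gtrsim e^{\lambda d}.\tag{20}$$

Apply Theorem 1 and (14) with $\log M=o(d)$, and then let $\eta\downarrow0$ and $\lambda\uparrow\Lambda$. ∎

The limit (18) does not depend on the test trajectory. It applies even when that trajectory rests at an equilibrium in the interior of $\Omega$. The consequence for control is as follows.

**Corollary 2 (Collapse of the feasible set).** *Under all the hypotheses of Theorem 2, fix $x_0\in\Omega$. The first inputs $u_0$ that occur in plans satisfying (4) for the single-step model form a set whose Lebesgue measure tends to zero in probability.*

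*Proof.* We have $\hat x_2(u_0,u_1)=\hat x_2(u_0,0)+C\hat Bu_1$, and $\|C\hat B\|\lesssim1$ on $\mathcal E$. Feasibility therefore requires $\|\hat x_2(u_0,0)\|\lesssim1$. By Theorem 1(b) and (20), this has vanishing probability for each $u_0$. Integrating over the input box completes the proof. ∎

For a scalar input this set is an interval. The QP is then either infeasible or leaves asymptotically no choice of first input, whatever the cost function.

The next proposition shows that neither non-invariance nor the upper limit on $M$ can be omitted.

**Proposition 1 (Converse statements).** *Suppose Assumption 1 holds and $\beta=0$.*

*(a) Suppose $\Omega$ is forward invariant, the law of $f(x,u)$ is at most $C_f\mu_x$, and $N\kappa=o(M)$. Then $\|\hat\Theta\|\le\sqrt{C_f}+o_P(1)$ and $\mathbf{Err}^{ms}(\mathbf E^{ss},\mathbf F^{ss})=O_P(1)$. Stationary sampling corresponds to $C_f=1$.*

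*(b) Suppose Assumption 4 holds, $f$ is polynomial, $\Lambda>0$ and $M\ge e^{3H\Lambda d}$. Then $\mathbf{Err}^{ms}(\mathbf E^{ss},\mathbf F^{ss})=O_P(1)$ as $d\to\infty$.*

*Proof.* See Appendix C. ∎

By (14) and (20), the error diverges under Assumptions 1–4 when $\Lambda>0$, $N^2\kappa=o(M)$ and $M\le e^{\Lambda d/11}$. For polynomial systems, the sample size at which the divergence ends is therefore $e^{\Theta(d)}$.

### 3.4 Multi-step EDMD

Let $\mathbf{Err}_d$ be the minimum of $\mathbf{Err}^{ms}$ over causal predictors with the degree-$d$ dictionary. It decreases to a limit $\mathbf{Err}_\infty$, which is the structural bias of the affine input dependence in (2). The following is essentially the multi-step bound of [1]. We include the argument to show that it needs no invariance.

**Proposition 2 (Multi-step EDMD estimation error).** *Under Assumptions 1 and 4, if $N\kappa=o(M)$, then*

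$$\mathbf{Err}^{ms}(\hat{\mathbf E},\hat{\mathbf F})=\mathbf{Err}_d+O_P(\kappa/M).$$

*Proof.* Each row is a scalar regression on $\chi=(\Psi(x_0),u_0,\dots,u_{t-1})$, with $\mathbb E\chi\chi^\top=I$ and $\|\chi\|^2\lesssim\kappa$. Its population residual $\zeta$ satisfies $\mathbb E\chi\zeta=0$ and $\mathbb E\zeta^2\le\mathbb E\|x_t\|^2\lesssim1$. The excess risk equals $\|\hat\Sigma_t^{-1}M^{-1}\sum_j\chi_j\zeta_j\|^2$, where $\hat\Sigma_t$ is the empirical Gram matrix. As in (5), $\|\hat\Sigma_t^{-1}\|\le2$ with probability tending to one. Finally, $\mathbb E\|M^{-1}\sum_j\chi_j\zeta_j\|^2\lesssim\kappa/M$. Summing over the rows gives the claim. ∎

### 3.5 Comparison of single-step and multi-step EDMD

One could try to avoid Theorem 2 by choosing the degree carefully. The next theorem quantifies the cost of doing so.

**Theorem 3 (Separation of learning rates).** *Suppose Assumptions 1–4 hold and $\Omega$ is not forward invariant. Let $M\to\infty$, and let $d=d(M)$ be any deterministic choice with $N^2\kappa=o(M)$. With probability tending to one,*

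$$\mathbf{Err}^{ms}(\mathbf E^{ss},\mathbf F^{ss})\ge\mathbf{Err}_{d_*},\qquad d_*=\lceil22\Lambda^{-1}\log M\rceil.$$

*In particular, suppose $\kappa\lesssim d^{2n_x}$ and $\mathbf{Err}_d-\mathbf{Err}_\infty\asymp d^{-2s}$ for some $s>0$. Then the single-step error exceeds $\mathbf{Err}_\infty$ by at least a constant times $(\log M)^{-2s}$. Multi-step EDMD with $d=\lfloor M^{1/(4n_x)}\rfloor$ exceeds it by only $O_P(M^{-s/(2n_x)}+M^{-1/2})$.*

*Proof.* The condensed single-step predictor is causal. If $d\le d_*$, its error is therefore at least $\mathbf{Err}_d\ge\mathbf{Err}_{d_*}$. If $d>d_*$, then (20) with $\lambda=\Lambda/2$ gives $\sigma\gtrsim M^{11}$. By (14) with $t=2$, the error is $\gtrsim M^2$ with probability at least $1-2\eta$, for any fixed $\eta$. This eventually exceeds $\mathbf{Err}_1\ge\mathbf{Err}_{d_*}$. The multi-step statement follows from Proposition 2, because $N\kappa\lesssim M^{3/4}$ and $\kappa\lesssim M^{1/2}$ for the stated degree. ∎

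In [1], a larger data requirement is presented as the price of multi-step learning. On a non-invariant region the comparison is reversed. Single-step EDMD can use only degrees of order $\log M$, whereas multi-step EDMD can use a power of $M$.

## 4. Practical Guidelines

### 4.1 Checking the sampling region

The exponent (16) can be estimated from the recorded successors before any model is fitted. A small relative overshoot $\epsilon$ gives $\Lambda\approx\sqrt{2\epsilon}$, so even a modest overshoot matters. A well-conditioned Gram matrix is no safeguard, since the divergence occurs on the event (5). Testing one-step state predictions is also insufficient, because the exponential growth begins at the second step.

### 4.2 Regularization and model choice

A bounded ridge penalty in an orthonormal basis does not change the exponent. Multi-step EDMD removes the problem because it never evaluates the dictionary at a successor.

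If a recursive model is required, one may replace the targets in (3) by $\mathbf 1_\Omega(y)\Psi(y)$. The proof of Proposition 1(a) then applies, provided the successor law restricted to $\Omega$ is at most $C_f\mu_x$. This keeps the model bounded, at the cost of a bias from the truncated targets.

## 5. Examples

This section verifies the hypotheses for two systems by direct calculation.

### 5.1 Duffing Oscillator

The first benchmark of [1] is

$$\dot x_1=x_2,\qquad\dot x_2=-0.2x_2+x_1-x_1^3+u,$$

with states uniform on $[-2,2]^2$ and inputs $\pm1$. Let $f$ be one fourth-order Runge–Kutta step of length $0.025$. This is a polynomial map.

The second component of $\frac12(f(x,1)-f(x,-1))$ is approximately $0.02494$ at the origin and $0.02491$ at $(-2,2)$. It is therefore a nonconstant polynomial and is nonzero on a dense set. Both successors of the origin lie in the box. Hence Assumptions 1–4 hold.

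The second component of $f((-2,2),1)$ is approximately $2.1577$, so (16) gives $e^\Lambda>1.48$. Take independent transitions with $d^8=o(M)$ and $\log M=o(d)$. For any fixed initial state in the box, any fixed input sequence and $t\ge2$, with probability tending to one,

$$\rho(\hat A)\ge1.48^{\,d},\qquad\|\hat x_t-x_t\|\ge1.48^{\,(t-1)d}.$$

With the same number of trajectories, the multi-step error converges to $\mathbf{Err}_\infty$.

### 5.2 A Stable Linear System

Let $x^+=x/2+u$, with $x$ uniform on $[-1,1]$ and $u=\pm1$. The polynomials of degree at most $d$ are exactly invariant under both fixed-input Koopman operators. The infinite-data EDMD matrix is triangular, with eigenvalues $1,\frac12,\dots,2^{-d}$. Nevertheless, in the regime of Theorem 2,

$$\rho(\hat A)^{1/d}\longrightarrow\frac{3+\sqrt5}{2}.$$

Thus neither stability of the plant nor exact invariance of the dictionary prevents the spectral divergence.

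### 5.3 Discussion

Theorem 2 determines exponents and leaves subexponential factors open. It does not predict the value $3.70$ observed in [1] at $d=14$. The threshold $N^2\kappa$ and the power $M^{-5}$ have not been optimized, and smaller data sets are not covered.

The proofs use independent transitions, as does the theory in [1]. Transitions pooled along trajectories, bilinear models and autonomous EDMD require separate analysis. For maps of the exact form $f_0(x)+Bu$, only the statements about the spectral radius are proved here.

## 6. Conclusion

This paper establishes that error compounding in single-step Koopman identification is a general consequence of sampling a non-invariant region. The instability grows with the approximation power of the dictionary and reaches every initial state from the second step. For polynomials its rate is exactly the exit exponent, and removing it requires exponentially many samples. Multi-step EDMD converges under the same conditions with polynomially many samples. Future work includes the sharp exponential data threshold and the extension to trajectory data.

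## Appendix A. Proof of Lemma 1

Let $\Pi$ be the orthogonal projection of $\mathbb R^{L+1}$ onto the row space of $[\xi_0\ \cdots\ \xi_L]$. Since $\operatorname{tr}\Pi\le k$, exchangeability gives $\mathbb E\Pi_{00}\le k/(L+1)$. Hence $\Pi_{00}\le\frac12$ with the stated probability.

On that event, let $g$ be column zero of $I-\Pi$. Then $\sum_jg_j\xi_j=0$ and $g_0=\|g\|^2=1-\Pi_{00}$. The coefficients $\alpha_j=-g_j/g_0$, $j\ge1$, represent $\xi_0$ and satisfy $\|\alpha\|^2=\Pi_{00}/(1-\Pi_{00})\le1$. ∎

## Appendix B. Proof of Lemma 2

Let $Q=\sum_ja_ja_j^\top$. For $\omega\in\mathbb C^n$, define $h^\omega_j=a_j^\top Q^{-1}\omega$. Then $\|h^\omega\|^2=\bar\omega^\top Q^{-1}\omega\le\Gamma^2\|\omega\|^2/|J|$, so

$$\mathbf c(h^\omega)=\omega,\qquad\|h^\omega\|_1\le\Gamma\|\omega\|.$$

Let $\mathbf 1_j$ denote the coordinate vectors of $\mathbb C^J$.

*Step 1: A point of the cone with large trace.* Choose $j,l$ attaining $\varsigma=\max\|d_j-d_l\|$. The lower bound on $Q$ provides an index $k$ with $|(d_j-d_l)^\top a_k|\ge\varsigma/\Gamma$. Put $p=a_k/\|a_k\|$. After exchanging $j$ and $l$ if necessary,

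$$|(d_j-d_k)^\top p|\ge\frac{\varsigma}{2\Gamma R}.$$

Write $a_j/\|a_j\|=\alpha p+\theta q$, where $q$ is a real unit vector orthogonal to $p$ and $\alpha^2+\theta^2=1$. The vector $\mathbf c_0=p+\mathrm iq$ satisfies $\mathbf c_0^\top\mathbf c_0=0$. Define the linear functional

$$\lambda(h)=\sum_{b\in J}h_b\,(a_b^\top\mathbf c_0)\,(d_b-d_k)^\top\mathbf c_0.$$

It satisfies $\lambda(\mathbf 1_k)=0$. Whenever $\mathbf c(h)=\mathbf c_0$, we have $\lambda(h)=\mathbf c_0^\top Y(h)\mathbf c_0=\operatorname{tr}\mathcal A(h)$. Consider

$$h'=\frac{\mathbf 1_k}{\|a_k\|}+\mathrm ih^q,\qquad h''=h'+\frac{\mathbf 1_j}{\|a_j\|}-\alpha\frac{\mathbf 1_k}{\|a_k\|}-\theta h^q.$$

Both vectors are mapped to $\mathbf c_0$ and have $\ell^1$ norm at most $5\Gamma$. Since $\lambda(h')=\mathrm i\lambda(h^q)$,

$$\lambda(h'')-(1+\mathrm i\theta)\lambda(h')=(\alpha+\mathrm i\theta)\,(d_j-d_k)^\top\mathbf c_0.$$

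The right side has modulus at least $\varsigma/(2\Gamma R)$. Therefore one of $h',h''$, which we call $h^1$, satisfies

$$|\operatorname{tr}\mathcal A(h^1)|\ge\frac{\varsigma}{6\Gamma R}.\tag{21}$$

*Step 2: A point of the cone with a large matrix element.* Repeat Step 1 with each $d_j$ replaced by $a_0e^\top d_j$. This replaces $\operatorname{tr}\mathcal A$ by $e^\top\mathcal Aa_0$. We obtain $h^2$ with $\|h^2\|_1\le5\Gamma$ and

$$|e^\top\mathcal A(h^2)a_0|\ge\frac{\|a_0\|}{6\Gamma R}\max_{j,l}|e^\top(d_j-d_l)|.\tag{22}$$

For $b=1,2$, we have $\mathbf c(h^b)=p_b+\mathrm iq_b$ with $p_b,q_b$ real and orthonormal.

*Step 3: Joining the two points within the cone.* Let $p_0$ be the normalized longer vector of $p_1\pm p_2$, so that $|p_0^\top p_b|\ge1/\sqrt2$ for $b=1,2$. Since $n\ge5$, there is a real unit vector $q_0$ orthogonal to $p_1,q_1,p_2,q_2$. Then $\omega=p_0+\mathrm iq_0$ satisfies $\omega^\top\omega=0$ and $|2\omega^\top\mathbf c(h^b)|\ge1$.

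For $s\in[0,1]$, set $\ell_s=(1-s)h^1+sh^2$, $\mathbf c_s=\mathbf c(\ell_s)$, and

$$\gamma(s)=2(\omega^\top\mathbf c_s)\,\ell_s-(\mathbf c_s^\top\mathbf c_s)\,h^\omega.$$

Then $\mathbf c(\gamma(s))=2(\omega^\top\mathbf c_s)\mathbf c_s-(\mathbf c_s^\top\mathbf c_s)\omega$. Expanding gives $\mathbf c(\gamma(s))^\top\mathbf c(\gamma(s))=0$, so $\mathcal A(\gamma(s))$ has rank at most one. Because $\|\mathbf c_s\|,\|\omega\|\le\sqrt2$, we also have $\|\gamma(s)\|_1\le23\Gamma$.

The endpoints $\gamma(0)$ and $\gamma(1)$ are multiples of $h^1$ and $h^2$ by scalars of modulus at least one. Consequently the functions

$$s\mapsto\operatorname{tr}\mathcal A(\gamma(s)),\qquad s\mapsto e^\top\mathcal A(\gamma(s))a_0$$

are polynomials of degree at most six whose maximum moduli on $[0,1]$ are at least the bounds (21) and (22), respectively.

By Lagrange interpolation, there is a universal $c_1>0$ such that a polynomial of degree at most six is smaller in modulus than $c_1$ times its maximum at no more than six of the thirteen points $0,\frac1{12},\dots,1$. At one of these points, neither polynomial is that small. The corresponding $h=\gamma(s)$ proves the lemma with $c_*=c_1/6$. ∎

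## Appendix C. Proof of Proposition 1

Let $\Theta_*=[A_*\ \ B_*]=\mathbb E[\Psi(y)\chi^\top]$, let $\hat T$ be its empirical version, and define $S$ as in (19). Then $\mathbb E\|\hat T-\Theta_*\|_F^2\lesssim S^2N/M$. On $\mathcal E$,

$$\hat\Theta-\Theta_*=(\hat T-\Theta_*)\hat\Sigma^{-1}+\Theta_*(\hat\Sigma^{-1}-I).$$

Together with the variance bound preceding (5), this gives

$$\|\hat\Theta-\Theta_*\|=O_P\Big(\big(S+\sqrt\kappa\,\|\Theta_*\|\big)\sqrt{N/M}\Big).\tag{23}$$

In case (a), invariance gives $S\le\sqrt\kappa$. The Cauchy–Schwarz inequality and $\mathbb E[\Psi(y)\Psi(y)^\top]\preceq C_fI$ give $\|\Theta_*\|\le\sqrt{C_f}$. Thus (23) is $o_P(1)$. Since $\|C\|^2\le\mathbb E\|x\|^2$, the condensed matrices are bounded in probability, and so is the error.

In case (b), (19) shows that $\|\Theta_*\|$ and, on $\mathcal E$, $\|\hat\Theta\|$ are at most $e^{\Lambda d+o(d)}$. Each block of the condensed matrices is $C$ times a product of at most $H$ blocks of $\hat\Theta$. By (23) and telescoping, it differs from its population version by $O_P(e^{H\Lambda d+o(d)}M^{-1/2})=o_P(1)$.

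It remains to bound the population predictor. Define $\bar{\mathcal K}p=\mathbb E_u\,p(f(\cdot,u))$. For $p=\theta^\top\Psi$, the function $\theta^\top A_*\Psi$ is the orthogonal projection of $\bar{\mathcal K}p$ onto the span of the dictionary. If $d\ge(\deg f)^H$, these projections change nothing during the first $H$ steps. Hence

$$CA_*^k\Psi=\bar{\mathcal K}^k\mathrm{id},\qquad CA_*^kB_*=\mathbb E\big[(\bar{\mathcal K}^k\mathrm{id})(y)\,u^\top\big]\qquad(k\le H).$$

The population predictor is therefore independent of $d$ and has finite error. ∎
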